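# VOID KKT CONDITIONS UNDER THE NONSMOOTH MANGASARIAN–FROMOVITZ CONSTRAINT QUALIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider multiobjective problems in $\mathbb R^n$ with $q\le n$ locally Lipschitz equality constraints whose Clarke subdifferentials are linearly independent, as the nonsmooth Mangasarian–Fromovitz qualification requires. We call the KKT condition void if the equality multipliers alone can satisfy it for every choice of objectives. For smooth equalities this happens only when $n=q$. We prove that for Lipschitz equalities it can happen if and only if $n\le 2^{q-1}$. When $q\ge3$ and each equality is the minimum or maximum of two $C^1$ functions, it can happen if and only if $n\le 2q-3$. The second result disproves the conjectured equivalence of the Mangasarian–Fromovitz condition and its strong version for complementarity constraints. The smallest counterexample has four linear complementarity constraints in $\mathbb R^5$.

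**Key words:** *multiobjective optimization, constraint qualification, Clarke subdifferential, complementarity constraints, implicit function*

**Mathematics Subject Classification:** *90C46, 90C33, 49J52*

## 1 Introduction

A constraint qualification keeps the multiplier of the objective away from zero, so that the resulting optimality condition says something about the objective. Qualifications for nonsmooth equalities have been studied in many settings; see for instance [2, 9] in the Lipschitz case, [3] in the quasidifferentiable case, and [6, 10] for complementarity constraints.

Kanzi and Nobakhtian [7] considered the multiobjective semi-infinite problem

$$\text{(P)}\qquad \inf\big(f_1(x),\dots,f_m(x)\big)\quad\text{s.t.}\quad g_j(x)\le0\ \ (j\in J),\qquad h_t(x)=0\ \ (t\in T),$$

with locally Lipschitz data on $\mathbb R^n$. Their Mangasarian–Fromovitz constraint qualification (MFCQ) at $\hat x$ includes the requirement that

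$$\xi_t\in\partial^c h_t(\hat x)\ \ (t\in T)\quad\Longrightarrow\quad(\xi_t)_{t\in T}\text{ is linearly independent}.\tag{1.1}$$

Hence $q:=|T|\le n$. Their Karush–Kuhn–Tucker (KKT) condition [7, Theorem 3.6] is

$$0\in\sum_{i=1}^m\alpha_i\partial^cf_i(\hat x)+\sum_{j\in J(\hat x)}\beta_j\partial^cg_j(\hat x)+\sum_{t\in T}\gamma_t\partial^ch_t(\hat x),\tag{1.2}$$

where $J(\hat x)$ is the active index set, $\alpha\ge0$, $\sum_i\alpha_i=1$, and $\beta\ge0$ has finite support.

We call (1.2) *void* if it can be satisfied with $\beta=0$ for all objectives. When no inequality is active, this says exactly that (1.2) never rejects $\hat x$. For the smooth equalities of [7, Remark 3.7], it occurs only in the trivial case $n=q$. We determine how far this guarantee extends to nonsmooth equalities. For $n\ge q$:

- A system satisfying (1.1) with (1.2) void exists if and only if $n\le2^{q-1}$.
- If $q\ge3$ and each $h_t$ must be the minimum or maximum of two $C^1$ functions, such a system exists if and only if $n\le2q-3$.

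All our examples are explicit and piecewise linear. For $n>q$ their feasible sets contain a ray starting at $\hat x$.

The closest earlier work concerns complementarity constraints, that is, equalities $\min\{F_t,G_t\}=0$ with $F_t,G_t$ smooth. There (1.2) is C-stationarity [10], and (1.1) is the Mangasarian–Fromovitz condition (MFC) of Jongen, Rückmann and Shikhman [6]. Their strong condition (SMFC) asks that (1.1) survive projection onto some $q$-dimensional subspace, so that Clarke's implicit function theorem applies. The two conditions were conjectured to be equivalent; see [4, 11]. The equivalence was proved in [6] for $q=2$, for $q=n$, and under linear independence of all active gradients, and in [4] for $q=3$. We know of no later resolution.

We show that the conjecture fails whenever $n>q\ge4$, and that the dimension $q$ in SMFC must be replaced by exactly $2q-3$.

For general convex compact sets of surjective matrices, Izmailov [5] showed that a suitable $q$-dimensional subspace need not exist. The number $2^{q-1}$ is familiar from sign-solvability, where it bounds the number of columns of a column-minimal L-matrix with $q$ rows; see [1, 8]. Our first result is an elementary adaptation of those sign patterns. The second is the main contribution.

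Section 2 contains the preliminaries. Section 3 treats Lipschitz equalities, and Section 4 treats equalities with two smooth pieces.

## 2 Notations and Preliminaries

We write $\varphi^\circ(x;d)$ and $\partial^c\varphi(x)$ for the Clarke directional derivative and subdifferential, and use the following facts from [2].

- The set $\partial^c\varphi(x)$ is nonempty, convex and compact, and $\partial^c(-\varphi)(x)=-\partial^c\varphi(x)$.
- If $\varphi$ is the minimum or maximum of two $C^1$ functions, then $\partial^c\varphi(x)$ is the convex hull of the active gradients. It is thus a segment, possibly a single point.
- If $\varphi$ is the support function of a convex compact set $H$, then $\partial^c\varphi(0)=H$ and $\varphi^\circ(0;d)=\varphi(d)$.

From now on $T=\{1,\dots,q\}$, and $P_E$ denotes the orthogonal projection onto a subspace $E$.

**Definition 2.1.** A family $\mathcal H=(H_1,\dots,H_q)$ of nonempty convex compact subsets of $\mathbb R^n$ is *independent* if every selection $\xi_t\in H_t$ is linearly independent. For such a family put

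$$K:=\Big\{\sum_{t=1}^q\gamma_t\xi_t\ \Big|\ \gamma_t\in\mathbb R,\ \xi_t\in H_t\Big\}.$$

We call $\mathcal H$ *void* if $K=\mathbb R^n$. A subspace $E$ is *nondegenerate* if $(P_EH_1,\dots,P_EH_q)$ is independent.

The set $K$ is closed under multiplication by real numbers. None of these notions changes if some $H_t$ is replaced by $-H_t$.

For $H_t=\partial^ch_t(\hat x)$, the family is void exactly when (1.2) is void. One direction is immediate, and for the other we take all $f_i$ equal to one arbitrary linear function. SMFC states that a nondegenerate subspace of dimension $q$ exists.

**Lemma 2.2.** *Let $\mathcal H$ be independent. A subspace $E$ is nondegenerate if and only if $E^\perp\cap K=\{0\}$. Consequently, $\mathcal H$ is void if and only if no proper subspace is nondegenerate.*

*Proof.* A relation $\sum_t\gamma_tP_E\xi_t=0$ says that $\sum_t\gamma_t\xi_t\in E^\perp$. By independence, this vector is nonzero exactly when $\gamma\ne0$. This proves the first assertion, and shows that a void family has no proper nondegenerate subspace. Conversely, if $v\notin K$, then $\mathbb Rv\cap K=\{0\}$, so $v^\perp$ is nondegenerate. □

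**Lemma 2.3.** *Let $\mathcal H$ be independent, let $n>q$, and let $h_t$ be the support function of $H_t$. Then $h_1(d)=\dots=h_q(d)=0$ for some $d\ne0$.*

*Proof.* Otherwise $h=(h_1,\dots,h_q)$ satisfies $\|h(x)\|\ge c\|x\|$ for some $c>0$. A mollification $\tilde h$ of $h$ differs from $h$ by a bounded amount, so it is proper. Since $\nabla\tilde h_t(x)\in H_t$ for all $x$, it is a submersion.

By Ehresmann's theorem, a proper submersion is a fibre bundle. Thus $\mathbb R^n$ is diffeomorphic to $\mathbb R^q\times Z$, where $Z$ is a closed manifold of dimension $n-q>0$. This is impossible, because $Z$ has nonzero top homology modulo 2. □

**Remark 2.4.** Besides (1.1) and topological assumptions on $J$ and $g$, the MFCQ of [7] asks for a direction $d^*$ with $g_j^\circ(\hat x;d^*)<0$ for active $j$ and $h_t^\circ(\hat x;d^*)=0$ for all $t$. This does not exclude void families. In Lemma 2.3, add the constraint $g(x)=-\langle d,x\rangle\le0$ and take $d^*=d$. The full MFCQ then holds at $\hat x=0$, and the ray $\mathbb R_+d$ is feasible. If $\mathcal H$ is void, (1.2) holds even for objectives that all decrease linearly along this ray.

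**Remark 2.5.** For $J=\emptyset$, the necessity of (1.2) under (1.1) follows from the Fritz John rule [2]. With active inequalities, [7, Theorem 3.6] needs an additional hypothesis. For example, take

$$h=\min\{x_1,x_1-x_2\},\qquad g=x_1-x_2+x_2^2.$$

The only feasible point is $0$, and MFCQ holds there with $d^*=(0,1)$, but (1.2) fails for $f=-x_2$. We do not use that theorem below.

## 3 Lipschitz Equality Constraints

**Theorem 3.1.** *Let $n\ge q\ge1$.*

(i) *Every independent family of $q$ sets has a nondegenerate subspace of dimension at most $2^{q-1}$. In particular, it is not void if $n>2^{q-1}$.*

(ii) *If $n\le2^{q-1}$, there are convex, positively homogeneous, piecewise linear functions $h_1,\dots,h_q$ on $\mathbb R^n$ whose subdifferentials at $0$ form an independent void family.*

*Proof.* (i) Let $\sigma\in\{\pm1\}^q$ with $\sigma_1=1$. By independence, the compact set $conv\big(\bigcup_t\sigma_tH_t\big)$ does not contain $0$. Hence there is $d_\sigma$ such that

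$$\sigma_t\langle\xi,d_\sigma\rangle>0\qquad\forall\,t\in T,\ \xi\in H_t.$$

Let $E$ be the span of these $2^{q-1}$ vectors. Given $\gamma\ne0$, choose $\sigma$ so that the numbers $\gamma_t\sigma_t$ are all nonnegative or all nonpositive. Then $\langle\sum_t\gamma_t\xi_t,d_\sigma\rangle\ne0$ for every selection. Thus $E^\perp\cap K=\{0\}$, and Lemma 2.2 applies.

(ii) Choose a rooted binary tree of depth $q-1$ with $n$ leaves, in which every internal node has two children. There is such a tree with $q$ leaves, and splitting leaves one at a time gives every number up to $2^{q-1}$. Label the two edges below each internal node by $+1$ and $-1$.

Define a $q\times n$ matrix $(s_{tj})$ whose $j$th column consists of a $1$, then the labels on the path to the $j$th leaf, then zeros. No row vanishes. Every $\tau\in\{\pm1\}^q$ with $\tau_1=1$ agrees with exactly one column on the support of that column. For each $j$, fix such a vector $\tau^j$ agreeing with column $j$. Then

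$$\text{for every }l\ne j,\text{ the numbers }\tau^j_ts_{tl}\ (t\in T)\text{ include both }+1\text{ and }-1.\tag{3.1}$$

Put

$$h_t(x):=\sum_{j=1}^n\max\{s_{tj}x_j,\ 2q\,s_{tj}x_j\},\qquad H_t=\partial^ch_t(0)=\prod_{j=1}^ns_{tj}[1,2q].$$

To prove independence, suppose that $\sum_t\gamma_t\xi_t=0$ with $\gamma\ne0$. In each column $l$, the numbers $\gamma_ts_{tl}$ then either all vanish or take both signs. Choose a column $j$ in which they do not all vanish. Define $\tau_t=\operatorname{sign}\gamma_t$ if $\gamma_t\ne0$, and $\tau_t=\tau^j_t$ otherwise.

One of $\pm\tau$ agrees with some column $l$ on its support. The numbers $\gamma_ts_{tl}$ cannot take both signs, so $\gamma$ vanishes on this support. Hence $l\ne j$, and $\tau=\tau^j$ on this support. This contradicts (3.1).

To prove that $K=\mathbb R^n$, let $v\ne0$. After multiplying $v$ by a nonzero real number, we may assume that $v_j=\|v\|_\infty=q$ for some $j$. The set $\sum_t\tau^j_tH_t\subseteq K$ is a box. Its $j$th side is $[p,2qp]$ with $1\le p\le q$, and so contains $q$. By (3.1), every other side has the form

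$$[p-2qp',\ 2qp-p'],\qquad p,p'\ge1,\quad p+p'\le q,$$

and so contains $[-q,q]$. Therefore $v\in K$. □

## 4 Complementarity Constraints

In this section every $H_t$ is a segment. We begin with the upper bound.

**Theorem 4.1.** *Every independent family of $q\ge3$ segments has a nondegenerate subspace of dimension at most $2q-3$.*

*Proof.* Project the family onto a nondegenerate subspace of least dimension. By Lemma 2.2, the projected family is void in that subspace. It therefore suffices to show that an independent void family of segments has $n\le2q-3$.

Write $H_t=[p_t,p'_t]$, and define

$$\Lambda(\lambda,\mu):=\sum_t(\lambda_tp_t+\mu_tp'_t),\qquad N:=\ker\Lambda,$$

$$Q:=\{(\lambda,\mu)\in\mathbb R^{2q}\mid\lambda_t\mu_t\ge0\ \ \forall t\in T\}.$$

Independence means that $N\cap Q=\{0\}$. Since $\Lambda(Q)=K=\mathbb R^n$, we have $\dim N=2q-n$, and

$$\text{every translate of }N\text{ meets }Q.\tag{4.1}$$

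Suppose, for a contradiction, that $\dim N\le2$.

The sets $U_t:=\{(\lambda,\mu)\in N\mid\lambda_t\mu_t<0\}$ cover $N\setminus\{0\}$. None of them can be omitted from this cover. Indeed, if $U_t$ could be omitted, translating $N$ by the vector with $(\lambda_t,\mu_t)=(1,-1)$ and all other entries zero would contradict (4.1).

Since $q\ge3$, it follows that $\dim N=2$ and that no $U_t$ is empty or the complement of a line. Hence $\lambda_t$ and $\mu_t$ are linearly independent forms on $N$.

Parametrize the unit circle of $N$ by the angle $\theta$. After exchanging $p_t$ with $p'_t$ and changing both their signs where necessary, we have on this circle

$$\lambda_t=\rho_t\sin(\theta-\varphi_t),\qquad\mu_t=\rho'_t\sin(\theta-\psi_t),$$

where $\rho_t,\rho'_t>0$, $\ 0\le\varphi_t<\pi$ and $\varphi_t<\psi_t<\varphi_t+\pi$. The set $U_t$ corresponds to $(\varphi_t,\psi_t)+\pi\mathbb Z$. No $U_t$ contains another, so we may assume that

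$$\varphi_1<\dots<\varphi_q<\varphi_{q+1}:=\varphi_1+\pi.$$

The point $\varphi_{t+1}$ lies in one of the covering intervals, and that interval starts at or before $\varphi_t$. If $\psi_t\le\varphi_{t+1}$, it would properly contain $(\varphi_t,\psi_t)$, which is impossible. Thus $\varphi_t<\varphi_{t+1}<\psi_t$.

The identity

$$\sin(\psi-\varphi)\sin(\theta-\chi)=\sin(\psi-\chi)\sin(\theta-\varphi)+\sin(\chi-\varphi)\sin(\theta-\psi)$$

now gives constants $c_t,c'_t>0$ such that, on $N$,

$$\lambda_{t+1}=c_t\lambda_t+c'_t\mu_t\quad(t\in T),\qquad\text{where }\lambda_{q+1}:=-\lambda_1.\tag{4.2}$$

Let $N'\supseteq N$ be the $q$-dimensional subspace of $\mathbb R^{2q}$ defined by (4.2). At a point of $N'\cap Q$, a nonzero $\lambda_t$ forces $\lambda_{t+1}$ to be nonzero with the same sign. Going once around the cycle reverses the sign, so $\lambda=0$. Then $\mu=0$ by (4.2). Hence $N'\cap Q=\{0\}$.

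As $q>2$, there is $z\in N'\setminus N$. The translate $z+N$ lies in $N'\setminus\{0\}$ and misses $Q$, contradicting (4.1). □

We now show that the bound is attained. Let $q\ge3$ and $k:=q-2$. On $\mathbb R^{2k+1}=\mathbb R^{2q-3}$, with coordinates $(u_1,\dots,u_k,v_1,\dots,v_k,w)$, consider the linear forms

$$\begin{aligned}
L_i&=u_i, & L'_i&=v_i\qquad(1\le i\le k),\\
L_{k+1}&=w, & L'_{k+1}&=w+\sum_{i=1}^k(u_i+v_i),\\
L_{k+2}&=kw+\sum_{i=1}^k\big((i-1)u_i+iv_i\big),\quad & L'_{k+2}&=-kw-\sum_{i=1}^k\big(iu_i+(i-1)v_i\big).
\end{aligned}$$

With $M:=24q^2$, define

$$h_t:=\min\{ML_t+L'_t,\ L_t+ML'_t\},\qquad t\in T.\tag{4.3}$$

Each equation $h_t=0$ is a linear complementarity constraint.

**Theorem 4.2.** *For every $q\ge3$, the subdifferentials at $0$ of the functions (4.3) form an independent void family in $\mathbb R^{2q-3}$.*

*Proof.* We identify linear forms with their gradients. Call a pair $(\lambda,\mu)\in\mathbb R^2$ *balanced* if it is $(0,0)$, or if $\lambda\mu>0$ and $1/M\le\lambda/\mu\le M$. The real multiples of the elements of $\partial^ch_t(0)$ are exactly the forms $\lambda L_t+\mu L'_t$ with $(\lambda,\mu)$ balanced. A nonzero multiplier gives a nonzero pair.

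**Step 1: the multiplier equation.** Write an arbitrary linear form as

$$\ell=-\sum_{i=1}^k(a_iu_i+b_iv_i)-a_{k+1}w,$$

and put $b_0:=0$. Comparing coefficients shows that the solutions of $\sum_t(\lambda_tL_t+\mu_tL'_t)=\ell$ are parametrized by $(y,r,s)\in\mathbb R^3$ as follows:

$$\begin{aligned}
(\lambda_i,\mu_i)&=(y-A_i,\ y-B_i)\qquad(1\le i\le k),\\
(\lambda_{k+1},\mu_{k+1})&=(y-A_{k+1},\ B_0-y),\\
(\lambda_{k+2},\mu_{k+2})&=(r,s),
\end{aligned}\tag{4.4}$$

where

$$\begin{aligned}
A_i&=(i-1)r-is+a_i, & B_i&=ir-(i-1)s+b_i\qquad(1\le i\le k),\\
A_{k+1}&=k(r-s)+a_{k+1},\quad & B_0&=0.
\end{aligned}$$

If all pairs are balanced, then $y$ lies in the closed interval between $B_0$ and $A_{k+1}$, and in none of the $k$ open intervals between $A_i$ and $B_i$. We will see that these intervals leave no room for a nonzero solution when $\ell=0$, whereas every $\ell\neq0$ opens a gap.

**Step 2: independence.** Let $\ell=0$, and suppose that all pairs in (4.4) are balanced. If $r=s=0$, then $(y,-y)$ is balanced. Hence $y=0$, and all pairs vanish.

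Otherwise, after changing the sign of $(y,r,s)$ if necessary, we have $r,s>0$. The point $y$ lies between $0$ and $k(r-s)$. It therefore lies in the closed interval between $(i-1)(r-s)$ and $i(r-s)$ for some $1\le i\le k$. But

$$A_i=(i-1)(r-s)-s=i(r-s)-r,$$

$$B_i=(i-1)(r-s)+r=i(r-s)+s.$$

Thus $A_i<y<B_i$, and the $i$th pair is not balanced. This contradiction proves independence.

**Step 3: locating a gap.** Let $\ell\ne0$. By scaling, we may assume that the largest modulus among the $a_i$ and $b_i$ is $1$.

Form a graph on the $2k+2$ symbols $b_0,\dots,b_k,a_1,\dots,a_{k+1}$. Its edges of the first kind are

$$\{b_j,a_{j+1}\}\qquad(0\le j\le k).$$

Its edges of the second kind are their images under the exchange $a_i\leftrightarrow b_i$ $(1\le i\le k)$, namely

$$\{b_0,b_1\},\qquad\{a_j,b_{j+1}\}\quad(1\le j\le k-1),\qquad\{a_k,a_{k+1}\}.$$

The graph is connected. Indeed, $b_0$ is adjacent to $b_1$, each $b_j$ with $j\le k-2$ is joined to $b_{j+2}$ through $a_{j+1}$, and each $a_{j+1}$ is adjacent to $b_j$. Since $b_0=0$, the values at the two ends of some edge differ by at least $1/(2k+1)>1/(2q)$.

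Exchanging $a_i$ with $b_i$ for $1\le i\le k$, and replacing $(r,s)$ by $(-s,-r)$, exchanges $A_i$ with $B_i$ for these $i$ and fixes $A_{k+1}$ and $B_0$. It therefore preserves the existence of a balanced solution. So we may assume that the edge is of the first kind. Since $K=-K$, we may also replace $\ell$ by $-\ell$. Thus we may assume that

$$a_{j+1}-b_j\ge\frac1{2q}\qquad\text{for some }0\le j\le k.$$

**Step 4: the multipliers.** Take

$$r=3,\qquad s=\frac1{8q},\qquad y=\frac{B_j+A_{j+1}}2.$$

Then $A_{j+1}-B_j\ge a_{j+1}-b_j-2s\ge2s$, so

$$B_j\le y-s,\qquad A_{j+1}\ge y+s.$$

For each $0\le i\le k$, both $B_i$ and $A_{i+1}$ lie within $1+ks\le9/8$ of $3i$. In particular, $|y-3j|\le9/8$. Hence $B_i$ and $A_{i+1}$ are at most $y-3/4$ when $i<j$, and at least $y+3/4$ when $i>j$. Consequently,

$$A_i,B_i<y\quad(1\le i\le j),\qquad A_i,B_i>y\quad(j<i\le k),\qquad B_0<y<A_{k+1}.$$

Every pair in (4.4) therefore has a positive product. All entries have modulus between $1/(8q)$ and $3k+9/4<3q$, so their ratios are less than $24q^2=M$. All pairs are balanced, and $\ell\in K$. □

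**Corollary 4.3.** *Let $n\ge q\ge3$. Consider systems of $q$ equalities in $\mathbb R^n$, each given by the minimum or maximum of two $C^1$ functions. Such a system satisfying (1.1) with (1.2) void exists if and only if $n\le2q-3$.*

*Proof.* Necessity follows from Theorem 4.1 and Lemma 2.2. For sufficiency, put $q'=n-q+3$, so that $3\le q'\le q$. Take the system (4.3) with $q'$ equalities, and add $q-q'$ new variables $z_i$ with the equalities $z_i=0$. The resulting family in $\mathbb R^n$ is independent and void. □

For $q=3$, Theorem 4.1 recovers the equivalence of MFC and SMFC proved in [4]. For $q\le2$, it follows from Theorem 3.1(i), and for $n=q$ it is trivial. In all remaining cases it fails, together with the conclusion of the implicit function theorem in linear coordinates.

**Corollary 4.4.** *Let $n>q\ge4$. There is a map $h:\mathbb R^n\to\mathbb R^q$, each component of which is the minimum of two linear forms, with the following properties.*

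(i) *MFC holds at $0$, and the Clarke generalized Jacobian of $h$ at $0$ equals $\partial^ch_1(0)\times\dots\times\partial^ch_q(0)$.*

(ii) *Every nondegenerate subspace has dimension at least $\min\{n,2q-3\}>q$. In particular, SMFC fails.*

(iii) *For no linear map $\Pi:\mathbb R^n\to\mathbb R^{n-q}$ is $(h,\Pi)$ injective near $0$.*

*Proof.* Put $n_0=\min\{n,2q-3\}$. Take the system in $\mathbb R^{n_0}$ from the proof of Corollary 4.3, and add $n-n_0$ free variables. MFC holds, and $K=\mathbb R^{n_0}\times\{0\}$. Lemma 2.2 gives (ii).

Next, the forms $L_t-L'_t$ in (4.3) are linearly independent. Indeed, a relation among them is a solution (4.4) with $\ell=0$ in which every pair has sum zero. The last two pairs give $r-s=0$ and $r+s=0$, and the first pair then gives $y=0$.

Hence every choice of one linear piece from each $h_t$ is active on a nonempty open cone. The generalized Jacobian is the convex hull of the corresponding matrices, which is the product in (i).

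Finally, suppose that $(h,\Pi)$ is injective on a ball around $0$. An injective continuous map from a ball of $\mathbb R^n$ into $\mathbb R^n$ has constant local degree $+1$ or $-1$. So the determinants of all the linear pieces of $(h,\Pi)$ are nonzero and have the same sign.

The determinant is linear in each row. Therefore the matrix with rows $\xi_1,\dots,\xi_q$ followed by those of $\Pi$ is nonsingular for every selection $\xi_t\in\partial^ch_t(0)$. Thus $\ker\Pi$ is a nondegenerate subspace of dimension $q$, contradicting (ii). □

By (i), the conjecture fails whether it is stated with the separate subdifferentials or with the generalized Jacobian.

**Example 4.5.** For $q=4$ and $n=5$, the constraints are $\min\{384L+L',\,L+384L'\}=0$, where $(L,L')$ runs through

$$(u_1,\ v_1),\qquad(u_2,\ v_2),\qquad(w,\ w+u_1+v_1+u_2+v_2),$$

$$(2w+v_1+u_2+2v_2,\ \ -2w-u_1-2u_2-v_2).$$

MFC holds at the origin. The feasible set contains a ray, by Lemma 2.3 applied to the functions $-h_t$. Nevertheless, the origin is C-stationary for every smooth objective.

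**Remark 4.6.** The conclusion of Theorem 4.2 survives small perturbations of the $2q$ linear forms. Independence persists by compactness. For normalized $\ell$, the solutions found in Steps 3 and 4 lie in a compact subset of the interior of the set of balanced $q$-tuples of pairs. The linear map $(\lambda,\mu)\mapsto\sum_t(\lambda_tL_t+\mu_tL'_t)$ is onto, so its small perturbations have uniformly bounded right inverses. These correct the solutions while keeping them balanced. Hence, for $q\ge4$ and $n=2q-3$, the counterexamples contain a nonempty open set of linear complementarity systems.

## References

[1] R.A. Brualdi and B.L. Shader, *Matrices of Sign-Solvable Linear Systems*, Cambridge University Press, Cambridge, 1995.

[2] F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[3] M.V. Dolgopolik, A new constraint qualification and sharp optimality conditions for nonsmooth mathematical programming problems in terms of quasidifferentials, arXiv:1910.06050.

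[4] D. Dorsch, H.Th. Jongen, J.-J. Rückmann and V. Shikhman, On the local representation of piecewise smooth equations as a Lipschitz manifold, *J. Math. Anal. Appl.* 411 (2014) 916–930.

[5] A.F. Izmailov, On a problem of existence of a nondegeneracy subspace for a convex compact family of epimorphisms, in *Theoretical and Applied Problems of Nonlinear Analysis*, Computing Center RAS, Moscow, 2010 (in Russian).

[6] H.Th. Jongen, J.-J. Rückmann and V. Shikhman, On stability of the feasible set of a mathematical problem with complementarity problems, *SIAM J. Optim.* 20 (2009) 1171–1184.

[7] N. Kanzi and S. Nobakhtian, Nonsmooth multiobjective semi-infinite problems with mixed constraints, *Pac. J. Optim.* 13 (2017) 43–53.

[8] V. Klee, R. Ladner and R. Manber, Signsolvability revisited, *Linear Algebra Appl.* 59 (1984) 131–157.

[9] P. Mehlitz, Asymptotic regularity for Lipschitzian nonlinear optimization problems with applications to complementarity-constrained and bilevel programming, arXiv:2105.01985.

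[10] H. Scheel and S. Scholtes, Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity, *Math. Oper. Res.* 25 (2000) 1–22.

[11] V. Shikhman, *Topological Aspects of Nonsmooth Optimization*, Springer, New York, 2012.
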